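\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\per}{per}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\allowdisplaybreaks

\title{The Joint Eigenvalue Density of the Real Correlated Jacobi and Cauchy-Lorentz Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute in finite form the joint eigenvalue density of the real correlated Jacobi ensemble, and hence of the real correlated Cauchy-Lorentz ensemble. The result holds for every matrix size $p$, all integer sample sizes $n_1,n_2\geq p$ and all positive definite covariance matrices. Its nature is decided by the parity of $\mu=n_1+n_2-p$. For even $\mu$ the density is an explicit algebraic function. For odd $\mu$ it is a finite sum of determinants of one-fold hyperelliptic integrals, and it is algebraic only if the two covariance matrices are proportional. For even $\mu$ we also express all $k$-point correlation functions as derivatives of a Pfaffian. They are elementary functions if, in addition, the effective covariance matrix has a doubly degenerate spectrum.
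\end{abstract}

\section{Introduction}

Comparing the covariance matrices of two sets of time series is a classical task of multivariate statistics~\cite{anderson,muirhead}. A comparison that does not depend on the choice of basis can only use the eigenvalues of one sample covariance matrix relative to the other. For Gaussian data with equal population covariances these eigenvalues form the Jacobi ensemble, whose joint density is a simple product. To describe what happens when the populations differ, one needs the correlated Jacobi ensemble.

Wirtz, Waltner, Kieburg and Kumar~\cite{WWKK} mapped this ensemble to the correlated Cauchy-Lorentz ensemble. Both depend on the population covariances through a single diagonal matrix $\Lambda$, which enters the joint density in a group integral. For complex data the integral is a determinant~\cite{GroRic}, and all correlation functions and gap probabilities follow~\cite{WWKK,Kumar}. For real data no such evaluation was available. The explicit results of Ref.~\cite{WWKK} for real matrices are therefore confined to the level density, obtained by supersymmetry as in the Wishart model~\cite{Recher}. It was also noticed there that the remaining integrals in the level density can be done if $\Lambda$ is doubly degenerate, a simplification first used for Wishart matrices~\cite{WKG}.

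The general expression for the real joint density is the infinite series of zonal polynomials found by James~\cite{James} and Khatri~\cite{Khatri}, which is evaluated by truncation~\cite{KoevEdelman}. It reduces to a Gauss hypergeometric function for $p=2$ time series~\cite{Muirhead75}, and to a contour integral if $\Lambda$ is a rank-one perturbation of the identity~\cite{DhaJoh}, see also~\cite{Mo,ForSpiked}. For general $\Lambda$, the distribution of the largest eigenvalue has been computed from a differential system of rank $2^p$~\cite{HTT}.

The real group integral is usually regarded as a relative of the orthogonal Itzykson-Zuber integral, and as equally intractable. However, it contains an exponent, which is fixed by the numbers of time steps $n_1$ and $n_2$. We ask whether the difficulty depends on them: \emph{for which sample sizes does the real correlated Jacobi ensemble have a joint density in closed form?} We find a finite formula for all integers $n_1,n_2\geq p$ and every positive $\Lambda$. It is algebraic if $n_1+n_2-p$ is even. Otherwise it contains hyperelliptic integrals, and we prove that it is then transcendental unless $\Lambda$ is a multiple of the identity. In the even case we also obtain all correlation functions. The doubled ensemble proposed in Ref.~\cite{WWKK} always belongs to this case, and each of its correlation functions turns out to be elementary. To our knowledge these results are new for general $p$ and $\Lambda$.

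Several ingredients are known. At one special exponent the group integral is the Cauchy identity for zonal polynomials~\cite{Stanley,Macdonald}. At a second one it is a limit of a determinant formula for Macdonald polynomials~\cite{Warnaar}. In the Jacobi ensemble the first exponent never occurs, and the second occurs only for $p\leq2$. Rains studied an elliptic analogue of the group integral, including special values and operators that shift its parameter~\cite{Rains}. The Gaussian weight on which we rely is the real version of one used by Borodin and P\'ech\'e~\cite{BorPec}.

We introduce the ensemble in section~\ref{sec:ens}. In section~\ref{sec:group} we identify the group integral with a moment of a Gaussian determinant and derive two relations between different exponents. Sections~\ref{sec:even} and~\ref{sec:odd} treat the even and the odd case, and section~\ref{sec:corr} the correlation functions. We conclude in section~\ref{sec:concl}. Two steps of the transcendence proof are carried out in appendices~\ref{app:log} and~\ref{app:mono}.

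\section{Real Correlated Jacobi Ensemble}\label{sec:ens}

Let $F$ and $B$ be independent real matrices of sizes $p\times n_1$ and $p\times n_2$, with $n_1,n_2\geq p$. Their columns are independent centered Gaussian vectors with positive definite covariance matrices $C_F$ and $C_B$, respectively. The correlated Jacobi ensemble consists of the eigenvalues $x_i\in(-1,1)$ of
\begin{equation}
H=(FF^T-BB^T)(FF^T+BB^T)^{-1}.
\end{equation}
The numbers $b_i=(1-x_i)/(1+x_i)$ are the eigenvalues of $BB^T(FF^T)^{-1}$ and form the correlated Cauchy-Lorentz ensemble~\cite{WWKK}. Their distribution depends only on the eigenvalues $0<\Lambda_1\leq\dots\leq\Lambda_p$ of the effective covariance matrix $C_F^{-1/2}C_BC_F^{-1/2}$. We use the letters $b$, $x$ and $\Lambda$ also for the corresponding diagonal matrices, and we set
\begin{equation}
\mu=n_1+n_2-p.
\end{equation}

The joint density of the unordered $b_i$ is~\cite[section 8.2]{muirhead}
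\begin{equation}\label{jpd}
P(b|\Lambda)=\frac{K}{p!}\,{\det}^{n_1/2}\Lambda\;|\Delta_p(b)|\prod_{i=1}^pb_i^{(n_2-p-1)/2}\;I_\mu(b,\Lambda),\qquad
K=\frac{\pi^{p^2/2}\,\Gamma_p(\frac{n_1+n_2}{2})}{\Gamma_p(\frac p2)\Gamma_p(\frac{n_1}2)\Gamma_p(\frac{n_2}2)}.
\end{equation}
Here $\Delta_p(b)=\prod_{i<j}(b_j-b_i)$ and $\Gamma_p(s)=\pi^{p(p-1)/4}\prod_{j=0}^{p-1}\Gamma(s-j/2)$. The last factor is the group integral
\begin{equation}\label{Idef}
I_\mu(b,\Lambda)=\int_{{\rm O}(p)}dO\;{\det}^{-(p+\mu)/2}\left(ObO^T+\Lambda\right)
\end{equation}
with respect to the normalized Haar measure.

In the ensemble, $\mu$ is an integer with $\mu\geq p$. It will be useful to consider Eq.~\eqref{Idef} for all real $\mu>-1$ and on the larger domain
\begin{equation}\label{domain}
b_i+\Lambda_j>0\quad\text{for all }i,j.
\end{equation}
There $ObO^T+\Lambda$ is positive definite for every $O$, so that $I_\mu$ is real analytic. We also allow a real symmetric matrix as the second argument, in which case only its eigenvalues matter. The integral is symmetric in the $b_i$ and in the $\Lambda_j$, and it obeys
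\begin{equation}\label{symm}
I_\mu(b,\Lambda)=I_\mu(\Lambda,b),\qquad
I_\mu(b^{-1},\Lambda^{-1})=(\det b\,\det\Lambda)^{(p+\mu)/2}\,I_\mu(b,\Lambda).
\end{equation}
The first relation follows from $O\to O^T$. The second is meant for positive $b$ and $\Lambda$ and follows from $A^{-1}+\Lambda^{-1}=A^{-1}(A+\Lambda)\Lambda^{-1}$.

For fixed $\Lambda$ we call a function $f$ of $b$ \emph{algebraic} if $\Phi(b,f(b))=0$ on an open set for some non-zero polynomial $\Phi$. By Eq.~\eqref{jpd} the joint density is algebraic if and only if $I_\mu$ is. Since $x_i$ and $b_i$ are related by a M\"obius map, the Jacobi and the Cauchy-Lorentz ensemble do not differ in this respect.

\section{The Orthogonal Group Integral}\label{sec:group}

In subsection~\ref{sec:gauss} we replace the Haar measure by independent Gaussian variables. In subsection~\ref{sec:shift} we show how to raise $\mu$ by two and how to lower it by one.

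\subsection{Relation to a Gaussian Determinant}\label{sec:gauss}

Assume $\mu>-1$ and Eq.~\eqref{domain}. We evaluate the integral
\begin{equation}
J=\int_{\mathbb R^{p\times p}}d[Z]\,|\det Z|^\mu\exp\Big(-\frac12\tr bZZ^T-\frac12\tr\Lambda Z^TZ\Big)
\end{equation}
in two ways. First we use the polar decomposition $Z=O^TW^{1/2}$ with $W=Z^TZ$. The flat measure becomes a constant times ${\det}^{-1/2}W\,d[W]\,dO$, and the exponent becomes $-\tr W(ObO^T+\Lambda)/2$. For $A>0$ and $s>(p-1)/2$ one has
\begin{equation}
\int_{W>0}d[W]\,{\det}^{s-(p+1)/2}W\,e^{-\tr WA}=\Gamma_p(s)\,{\det}^{-s}A.
\end{equation}
Both facts can be found in Ref.~\cite[section 2.1]{muirhead}. In our case $s=(p+\mu)/2$. Thus $J$ is finite and equals $I_\mu(b,\Lambda)$ up to a factor that depends only on $p$ and $\mu$.

Secondly, the exponent is $-\sum_{i,j}(b_i+\Lambda_j)Z_{ij}^2/2$, so the entries of $Z$ decouple in the weight. Let $g_{ij}$ be independent standard normal variables, denote their average by angular brackets, and define
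\begin{equation}\label{Gdef}
G_\mu(b,\Lambda)=\Bigg\langle\,\bigg|\det\bigg[\frac{g_{ij}}{\sqrt{b_i+\Lambda_j}}\bigg]_{1\leq i,j\leq p}\bigg|^\mu\Bigg\rangle.
\end{equation}
Then $J=(2\pi)^{p^2/2}G_\mu\prod_{i,j}(b_i+\Lambda_j)^{-1/2}$. We fix the constant at $b=0$, $\Lambda=\one_p$, where $I_\mu=1$ and $|\det g|$ is a product of independent $\chi$ variables with $1,\dots,p$ degrees of freedom. This gives
\begin{equation}\label{gauss}
I_\mu(b,\Lambda)=\frac{G_\mu(b,\Lambda)}{N_{p,\mu}\prod_{i,j=1}^p\sqrt{b_i+\Lambda_j}},\qquad
N_{p,\mu}=\prod_{j=1}^p2^{\mu/2}\,\frac{\Gamma(\frac{j+\mu}2)}{\Gamma(\frac j2)}.
\end{equation}
The role of parity is already visible, since the modulus in Eq.~\eqref{Gdef} can be dropped when $\mu$ is even.

\subsection{Shifting the Exponent}\label{sec:shift}

For a real symmetric matrix $C$ let
\begin{equation}
\mathcal D_C=\det\bigg[-\frac{1+\delta_{ij}}2\,\frac{\partial}{\partial C_{ij}}\bigg]_{1\leq i,j\leq p}.
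\end{equation}
The Cayley identity for symmetric matrices~\cite{Garding} states that $\mathcal D_C\,{\det}^{-s}C=\prod_{j=0}^{p-1}(s-j/2)\,{\det}^{-s-1}C$ for $C>0$. As $\mathcal D_C$ has constant coefficients, we may apply this identity under the integral~\eqref{Idef} and obtain
\begin{equation}\label{raise}
\mathcal D_C\,I_\mu(b,C)=\prod_{j=1}^p\frac{\mu+j}{2}\;I_{\mu+2}(b,C).
\end{equation}

To lower the exponent we add a matrix of rank one. For $A>0$ we have $\det(A+vv^T)=(1+v^TA^{-1}v)\det A$. Hence the substitution $v\to A^{1/2}v$ yields
\begin{equation}
\int_{\mathbb R^p}d[v]\,{\det}^{-s}(A+vv^T)=\pi^{p/2}\,\frac{\Gamma(s-p/2)}{\Gamma(s)}\,{\det}^{-s+1/2}A,\qquad s>\frac p2.
\end{equation}
We choose $A=ObO^T+\Lambda$ and $s=(p+\mu+1)/2$ and average over $O$. For $\mu>-1$ this gives
\begin{equation}\label{lower}
I_\mu(b,\Lambda)=\frac{\Gamma(\frac{p+\mu+1}2)}{\pi^{p/2}\,\Gamma(\frac{\mu+1}2)}\int_{\mathbb R^p}d[v]\;I_{\mu+1}(b,\Lambda+vv^T).
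\end{equation}

The integrand depends on $v$ only through the eigenvalues $y_1<\dots<y_p$ of $\Lambda+vv^T$. For $\Lambda_1<\dots<\Lambda_p$ we take them as integration variables, following the standard derivation of the Dixon-Anderson integral~\cite{GWAnderson,ForRai}. Define the intervals
\begin{equation}
V_j=(\Lambda_j,\Lambda_{j+1})\quad\text{for }j<p,\qquad V_p=(\Lambda_p,\infty).
\end{equation}
Comparing residues in $\prod_l(z-y_l)/(z-\Lambda_l)=1-\sum_jv_j^2/(z-\Lambda_j)$ shows that
\begin{equation}
v_j^2=\frac{\prod_l(y_l-\Lambda_j)}{\prod_{l\neq j}(\Lambda_l-\Lambda_j)},\qquad
\prod_jv_j^2=\frac{\prod_{j,l}|y_l-\Lambda_j|}{\Delta_p^2(\Lambda)}.
\end{equation}
The map $y\mapsto(v_1^2,\dots,v_p^2)$ is a bijection from $V_1\times\dots\times V_p$ to $(0,\infty)^p$. Its derivatives are $\partial v_j^2/\partial y_l=v_j^2/(y_l-\Lambda_j)$, so by Cauchy's determinant its Jacobian has modulus $\Delta_p(y)/\Delta_p(\Lambda)$. After summing over the signs of the $v_j$, the measure in Eq.~\eqref{lower} becomes
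\begin{equation}\label{jac}
d[v]\;\longrightarrow\;\prod_{j=1}^p\frac{d(v_j^2)}{|v_j|}=\frac{\Delta_p(y)\,dy_1\cdots dy_p}{\prod_{j,l}\sqrt{|y_l-\Lambda_j|}},\qquad y_j\in V_j.
\end{equation}

\section{Joint Density for Even $\mu$}\label{sec:even}

Let $\mu=2m$ with an integer $m\geq0$. We expand $(\det Z)^{2m}$ into monomials. The exponents in each monomial form a matrix whose rows and columns all sum to $2m$, and the Gaussian average vanishes unless every exponent is even. Let $\mathcal M_m$ be the finite set of $p\times p$ matrices of non-negative integers whose rows and columns all sum to $m$. For $M\in\mathcal M_m$, the coefficient of $\prod_{i,j}Z_{ij}^{2M_{ij}}$ in $(\det Z)^{2m}$ is the integer
\begin{equation}
d_M=\sum_{\Pi_1+\dots+\Pi_{2m}=2M}\det\Pi_1\cdots\det\Pi_{2m},
\end{equation}
where the $\Pi_a$ run over permutation matrices. With the Pochhammer symbol $(a)_r=\Gamma(a+r)/\Gamma(a)$ we have $\langle g_{ij}^{2r}\rangle=2^r(1/2)_r$ and $N_{p,2m}=2^{pm}\prod_j(j/2)_m$. The powers of two cancel in Eq.~\eqref{gauss}, and we find
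\begin{equation}\label{even}
I_{2m}(b,\Lambda)=\sum_{M\in\mathcal M_m}c_M\prod_{i,j=1}^p(b_i+\Lambda_j)^{-M_{ij}-1/2},\qquad
c_M=d_M\,\frac{\prod_{i,j}(1/2)_{M_{ij}}}{\prod_{j=1}^p(j/2)_m}.
\end{equation}
We have arrived at the first main result.

\begin{quote}\itshape
Let $n_1,n_2\geq p$ and let $\mu=2m$ be even. For every positive $\Lambda$ the joint density is the algebraic function given by Eqs.~\eqref{jpd} and~\eqref{even}.
\end{quote}

If, moreover, all eigenvalues of $\Lambda$ have even multiplicity, then the square roots in Eq.~\eqref{even} pair up and the group integral is a rational function of $b$.

The case $p=2$ provides an independent check. Put $u=(b_1+\Lambda_1)(b_2+\Lambda_2)$ and $u'=(b_1+\Lambda_2)(b_2+\Lambda_1)$. For the matrix $M$ with diagonal entries $r$ we have $d_M=\binom{2m}{2r}$, so Eq.~\eqref{even} reads
\begin{equation}\label{p2}
I_{2m}=\sum_{r=0}^m\frac{(1/2)_r\,(1/2)_{m-r}}{r!\,(m-r)!}\;u^{-r-1/2}\,u'^{\,r-m-1/2}.
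\end{equation}
On the other hand, the determinant in Eq.~\eqref{Idef} equals $u\cos^2\varphi+u'\sin^2\varphi$ with a uniform angle $\varphi$. The mean of its inverse is $(uu')^{-1/2}$, and applying $(-\partial_u-\partial_{u'})^m/m!$ reproduces Eq.~\eqref{p2}.

We shall need the two lowest exponents for general $p$, which are the known cases mentioned in the introduction. For $m=0$ there is a single term,
\begin{equation}\label{I0}
I_0(b,C)=\prod_{i=1}^p{\det}^{-1/2}(b_i\one_p+C).
\end{equation}
For $m=1$ the matrices $M$ are the permutation matrices and $c_M=1/p!$, so the sum is a permanent. We use the identities of Borchardt~\cite{Borchardt} and Cauchy,
\begin{equation}
\per\Big[\frac1{b_i+\Lambda_j}\Big]\det\Big[\frac1{b_i+\Lambda_j}\Big]=\det\Big[\frac1{(b_i+\Lambda_j)^2}\Big],\qquad
\det\Big[\frac1{b_i+\Lambda_j}\Big]=\frac{\Delta_p(b)\Delta_p(\Lambda)}{\prod_{i,j}(b_i+\Lambda_j)}.
\end{equation}
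For distinct $b_i$ and distinct $\Lambda_j$ they give
\begin{equation}\label{I2}
I_2(b,\Lambda)=\frac{\prod_{i,j}\sqrt{b_i+\Lambda_j}}{p!\,\Delta_p(b)\Delta_p(\Lambda)}\,\det\Big[\frac1{(b_i+\Lambda_j)^2}\Big]_{1\leq i,j\leq p}.
\end{equation}

The next exponent already covers the ensembles $(p,n_1,n_2)=(3,3,4)$ and $(4,4,4)$. A matrix $M\in\mathcal M_2$, read as a bipartite graph, consists of $e$ double edges and $c$ longer cycles. Each cycle has two perfect matchings, and each of these must be used by exactly two of $\Pi_1,\dots,\Pi_4$. Thus all signs are positive and $d_M=6^c$. The Gaussian moments contribute $3^e$, and $M$ is an ordered sum of two permutation matrices in $2^c$ ways. With $N_{p,4}=p!(p+2)!/2$ we get
\begin{equation}
I_4(b,\Lambda)=\frac{2}{p!\,(p+2)!\,\prod_{i,j}\sqrt{b_i+\Lambda_j}}\;\sum_{\sigma,\tau\in S_p}\frac{3^{\,{\rm cyc}(\sigma^{-1}\tau)}}{\prod_i(b_i+\Lambda_{\sigma(i)})(b_i+\Lambda_{\tau(i)})},
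\end{equation}
where ${\rm cyc}$ counts the cycles of a permutation, including its fixed points.

\section{Joint Density for Odd $\mu$}\label{sec:odd}

Throughout this section $\mu=2m-1$ with an integer $m\geq1$. In subsection~\ref{sec:hyper} we reduce the group integral to one-fold integrals. In subsection~\ref{sec:trans} we show that no algebraic expression can replace them.

\subsection{Determinants of Hyperelliptic Integrals}\label{sec:hyper}

Assume first that $\Lambda_1<\dots<\Lambda_p$. We insert Eq.~\eqref{even} for $I_{2m}(b,y)$ into Eq.~\eqref{lower} and change variables by Eq.~\eqref{jac}. For each $y_j$ the square roots combine to $|Q(y_j)|^{-1/2}$, where
\begin{equation}
Q(y)=\prod_{i=1}^p(y+b_i)(y-\Lambda_i).
\end{equation}
In every term of the sum over $M$, the variables are coupled only by $\Delta_p(y)=\det[y_j^{\,l-1}]$. Since $y_j$ appears in a single row of this determinant, we can integrate row by row,
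\begin{equation}\label{odd}
I_{2m-1}(b,\Lambda)=\frac{\Gamma(m+p/2)}{\pi^{p/2}\,\Gamma(m)}\sum_{M\in\mathcal M_m}c_M\,
\det\Bigg[\int_{V_j}\frac{y^{l-1}\,dy}{\sqrt{|Q(y)|}\,\prod_{i=1}^p(y+b_i)^{M_{ij}}}\Bigg]_{1\leq j,l\leq p}.
\end{equation}
No regularization is needed. The singularities at the end points are inverse square roots, and at infinity the integrands are $O(y^{-m-1})$.

The derivation did not require the $b_i$ to be distinct. If $\Lambda$ is degenerate, we therefore exchange $b$ and $\Lambda$ by Eq.~\eqref{symm} and integrate over the intervals defined by the ordered $b_i$. This is possible whenever the $b_i$ are distinct, and otherwise the density vanishes. We obtain the second main result.

\begin{quote}\itshape
Let $n_1,n_2\geq p$ and let $\mu=2m-1$ be odd. For every positive $\Lambda$ the joint density is given by Eqs.~\eqref{jpd} and~\eqref{odd}, where $b$ and $\Lambda$ are exchanged in Eq.~\eqref{odd} if $\Lambda$ is degenerate.
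\end{quote}

For $\mu=1$ the sum collapses to one determinant. Let the $b_i$ as well as the $\Lambda_j$ be distinct, and put
\begin{equation}
T(y)=\prod_{i=1}^p\frac{y-\Lambda_i}{y+b_i}=1+\sum_{i=1}^p\frac{r_i}{y+b_i},\qquad
\Omega_{ij}=\int_{V_j}\frac{dy}{(y+b_i)^2\sqrt{|T(y)|}}.
\end{equation}
When we use Eq.~\eqref{I2} in Eq.~\eqref{lower}, the factor $\Delta_p(y)$ cancels and we are left with
\begin{equation}
I_1(b,\Lambda)=\frac{\Gamma(1+p/2)}{\pi^{p/2}\,p!\,\Delta_p(b)}\,\det[\Omega_{ij}]_{1\leq i,j\leq p}.
\end{equation}
The combination $\sum_ir_i\Omega_{ij}=-\int_{V_j}T'|T|^{-1/2}dy$ equals $0$ for $j<p$ and $-2$ for $j=p$. Hence the determinant is $-2/r_p$ times its upper left minor. Inserting $r_p=-\prod_j(b_p+\Lambda_j)/\prod_{i<p}(b_p-b_i)$ gives
\begin{equation}\label{I1}
I_1(b,\Lambda)=\frac{\Gamma(p/2)}{\pi^{p/2}\,(p-1)!}\;\frac{\det[\Omega_{ij}]_{1\leq i,j\leq p-1}}{\Delta_{p-1}(b_1,\dots,b_{p-1})\prod_{j=1}^p(b_p+\Lambda_j)}.
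\end{equation}
The unbounded interval has dropped out. The remaining entries are periods of the hyperelliptic curve $w^2=Q(y)$ of genus $p-1$, whose branch points are the $\Lambda_j$ and the $-b_i$. All higher odd exponents follow from Eq.~\eqref{I1} by the differentiation~\eqref{raise}.

\subsection{Absence of an Algebraic Form}\label{sec:trans}

In appendix~\ref{app:log} we prove that, for $p\geq2$ and $\Lambda_1<\Lambda_2$, the integral $I_\mu$ is not an algebraic function of $b_1$ at any fixed positive $b_2,\dots,b_p$. One might hope that a degenerate $\Lambda$ behaves better. To exclude this we show that an algebraic form survives the deletion of an extreme eigenvalue of $\Lambda$, with $\mu$ held fixed.

Suppose that $I_\mu(\cdot,\Lambda)$ is algebraic. Write $\varepsilon=b_1+\Lambda_1$ and $b'=(b_2,\dots,b_p)$. By Eq.~\eqref{gauss} the function $\varepsilon^{\mu/2}G_\mu$ is algebraic as well, so that
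\begin{equation}\label{Phi}
\Phi\big(\varepsilon,b',\varepsilon^{\mu/2}G_\mu(b,\Lambda)\big)=0
\end{equation}
for a non-zero polynomial $\Phi$. We may assume that $\Phi$ is not divisible by $\varepsilon$. By analyticity, Eq.~\eqref{Phi} holds for all $\varepsilon>0$ and all positive $b'$.

We absorb the factor $\varepsilon^{\mu/2}$ into the first row of the determinant~\eqref{Gdef} and let $\varepsilon\to0$. If $\Lambda_1$ has multiplicity $r$, this row tends to $(g_{11},\dots,g_{1r},0,\dots,0)$. The other rows are independent of it, and their distribution is invariant under orthogonal transformations of the first $r$ columns. We may therefore turn the first row into the first coordinate direction. Dominated convergence then gives
\begin{equation}
\lim_{\varepsilon\to0}\varepsilon^{\mu/2}G_\mu(b,\Lambda)=\big\langle(g_{11}^2+\dots+g_{1r}^2)^{\mu/2}\big\rangle\;G_\mu(b',\Lambda'),\qquad\Lambda'=(\Lambda_2,\dots,\Lambda_p).
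\end{equation}
This limit satisfies the equation defined by the non-zero polynomial $\Phi(0,\cdot,\cdot)$. Hence the group integral in dimension $p-1$ is algebraic for $\Lambda'$. By the second relation in Eq.~\eqref{symm} we may equally delete the largest eigenvalue.

If $\Lambda$ is not a multiple of the identity, then $\Lambda_j<\Lambda_{j+1}$ for some $j$. We delete eigenvalues from both ends until only these two remain, and reach a contradiction with appendix~\ref{app:log}. If $\Lambda$ is a multiple of the identity, the integrand in Eq.~\eqref{Idef} does not depend on $O$ and $I_\mu$ is algebraic.

For a simple spectrum we can also rule out logarithms, exponentials and their integrals. A function of one variable is called \emph{Liouvillian} if it can be built from rational functions by finitely many algebraic operations, exponentiations and indefinite integrations. All elementary functions are Liouvillian. In appendix~\ref{app:mono} we deduce from Eq.~\eqref{I1} that $I_\mu$ can be Liouvillian in $b_1$ only if it is algebraic in $b_1$. Together with section~\ref{sec:even} this proves the third main result.

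\begin{quote}\itshape
Let $n_1,n_2\geq p\geq2$ and fix a positive $\Lambda$. The joint density is algebraic if and only if $\mu$ is even or $\Lambda$ is a multiple of the identity. If $\mu$ is odd and the $\Lambda_j$ are distinct, then for any fixed distinct positive $b_2,\dots,b_p$ the density is not a Liouvillian function of $b_1$.
\end{quote}

\section{Correlation Functions}\label{sec:corr}

We now integrate out $p-k$ eigenvalues. As in Ref.~\cite{WWKK}, the $k$-point correlation function without self-energy terms, $\widehat R_k(x_1,\dots,x_k)$, is normalized as the marginal density of $k$ of the unordered eigenvalues of $H$. We work in the Jacobi variables because all intermediate integrals then converge. Multiplying $\Lambda$ by a constant multiplies every $b_i$ by that constant, which acts on the $x_i$ as a M\"obius map. Thus we may assume $\Lambda_p<1$, so that
\begin{equation}
E=(\one_p+\Lambda)(\one_p-\Lambda)^{-1}>\one_p.
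\end{equation}
Under $b=(\one_p-x)(\one_p+x)^{-1}$ the measure and the determinant transform as
\begin{align}
|\Delta_p(b)|\prod_i|db_i|&=2^{p(p+1)/2}\,|\Delta_p(x)|\prod_i\frac{dx_i}{(1+x_i)^{p+1}},\\
\det(ObO^T+\Lambda)&=\frac{\det(\one_p-\Lambda)\,\det(E-OxO^T)}{\det(\one_p+x)}.
\end{align}
The group integral thus becomes $I_\mu(-x,E)$, whose arguments satisfy Eq.~\eqref{domain}.

Let $\mu=2m$. We start from Eq.~\eqref{I0} and apply Eq.~\eqref{raise} $m$ times. The joint density of the $x_i$ takes the form
\begin{equation}\label{rodrigues}
\widehat R_p(x)=\frac{K'}{p!}\,\mathcal D_E^{\,m}\Big[\,|\Delta_p(x)|\prod_{i=1}^p\phi(x_i)\Big],\qquad
\phi(z)=\frac{(1+z)^{(n_1-p-1)/2}(1-z)^{(n_2-p-1)/2}}{\sqrt{\det(E-z\one_p)}}.
\end{equation}
The derivatives treat $E$ as a full symmetric matrix. They do not act on the prefactor
\begin{equation}
K'=\frac{2^{p(p+1)/2}\,K\,{\det}^{n_1/2}\Lambda}{{\det}^{(n_1+n_2)/2}(\one_p-\Lambda)\,\prod_{j=1}^p(j/2)_m}.
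\end{equation}
The bracket in Eq.~\eqref{rodrigues} is the unnormalized density of an orthogonally \emph{invariant} ensemble with weight $\phi$. The operator $\mathcal D_E$ commutes with integration over the $x_i$. Indeed, ${\det}^{-1/2}(E-z\one_p)$ is smooth for $E>\one_p$ and $|z|\leq1$, and the numerator of $\phi$ is integrable.

We can therefore use de Bruijn's theorem~\cite{deBruijn}. For a finite measure $\nu$ on $[-1,1]$, and with ${\rm sign}(0)=0$, it reads
\begin{equation}\label{bruijn}
\frac1{p!}\int|\Delta_p(z)|\prod_{i=1}^pd\nu(z_i)=\Pf A,\qquad
A_{ij}=\iint{\rm sign}(z'-z)\,z^{i-1}z'^{\,j-1}\,d\nu(z)\,d\nu(z').
\end{equation}
For odd $p$ the antisymmetric matrix $A$ has an additional row and column with $A_{i,p+1}=\int z^{i-1}d\nu(z)$. We choose $d\nu(z)=\phi(z)dz+\sum_{a=1}^kt_a\delta(z-x_a)dz$. For $i,j\leq p$ this gives
\begin{align}
A_{ij}(t)={}&\int_{-1}^1z^{i-1}\psi_j(z)\phi(z)\,dz+\sum_{a=1}^kt_a\big[x_a^{i-1}\psi_j(x_a)-x_a^{j-1}\psi_i(x_a)\big]\nonumber\\
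&+\sum_{a,c=1}^kt_at_c\,{\rm sign}(x_c-x_a)\,x_a^{i-1}x_c^{j-1},\label{At}\\
\psi_j(z)={}&\int_{-1}^1{\rm sign}(z'-z)\,z'^{\,j-1}\phi(z')\,dz'.
\end{align}
On the left hand side of Eq.~\eqref{bruijn}, the coefficient of $t_1\cdots t_k$ arises from placing $k$ of the variables at $x_1,\dots,x_k$. There are $p!/(p-k)!$ ways to do so, and hence
\begin{equation}\label{kpoint}
\widehat R_k(x_1,\dots,x_k)=\frac{(p-k)!}{p!}\,K'\,\mathcal D_E^{\,m}\Bigg[\prod_{a=1}^k\phi(x_a)\;\frac{\partial^k\Pf A(t)}{\partial t_1\cdots\partial t_k}\bigg|_{t=0}\Bigg].
\end{equation}

This formula tells us which functions can occur. In Eq.~\eqref{At} each $\psi_j(x_a)$ is accompanied by a factor $t_a$. Thus a term of Eq.~\eqref{kpoint} contains at most one integral depending on $x_a$, for each $a$. Furthermore, every derivative of $\phi(z)$ with respect to $E$ equals $\phi(z)$ times a rational function whose finite poles are eigenvalues of $E$. In the sector $x_1<\dots<x_k$, the function $\widehat R_k$ is consequently a finite linear combination of products
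\begin{equation}\label{structure}
\prod_{a=1}^kh_a(x_a)\phi(x_a)\;\prod_{a\in S}\int_{-1}^{x_a}\widetilde h_a(z)\phi(z)\,dz,\qquad S\subset\{1,\dots,k\},
\end{equation}
with rational functions $h_a$ and $\widetilde h_a$. The coefficients are polynomials in one-fold and two-fold integrals that do not depend on the $x_a$.

The weight $\phi$ is a rational function times the square root of a polynomial with simple zeros. The degree of this polynomial is the number of odd entries in the list
\begin{equation}\label{list}
n_1-p-1,\quad n_2-p-1,\quad\text{the multiplicities of the distinct eigenvalues of }\Lambda.
\end{equation}
If the degree is at most two, an Euler substitution makes the integrands in Eq.~\eqref{structure} rational. This establishes the fourth main result.

\begin{quote}\itshape
Let $n_1,n_2\geq p$, let $\mu$ be even, and scale $\Lambda$ so that $\Lambda_p<1$. For every $k\leq p$ the $k$-point function is given by Eq.~\eqref{kpoint}. For ordered arguments it is a finite linear combination of the products~\eqref{structure}. It is an elementary function of these arguments if at most two of the numbers~\eqref{list} are odd.
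\end{quote}

The doubling $(p,n_1,n_2,\Lambda)\to(2p,2n_1,2n_2,\Lambda\otimes\one_2)$ makes $\mu$ and all multiplicities even. Hence every correlation function of the doubled ensemble is elementary. Degeneracy is not necessary for this, however. The real level density in figure 2 of Ref.~\cite{WWKK} has $p=2$, $n_1=n_2=5$ and two distinct $\Lambda_j$. Here $\mu=8$ and the list~\eqref{list} is $2,2,1,1$, so that density is elementary, too.

For odd $\mu$ we combine Eqs.~\eqref{jpd} and~\eqref{lower}. Displaying the sample sizes as indices, we find
\begin{equation}\label{mixture}
P_{n_1,n_2}(b|\Lambda)=\int_{\mathbb R^p}d[v]\,q(v)\,P_{n_1+1,n_2}(b|\Lambda+vv^T),\qquad q(v)\propto(1+v^T\Lambda^{-1}v)^{-(n_1+1)/2}.
\end{equation}
Integration over $b$ shows that $q$ is a probability density. The correlation functions for odd $\mu$ are therefore $p$-fold averages of those for even $\mu$.

\section{Conclusions}\label{sec:concl}

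We evaluated the orthogonal group integral of the real correlated Jacobi and Cauchy-Lorentz ensembles for all integer sample sizes $n_1,n_2\geq p$. Up to an explicit factor, it is the absolute moment of order $\mu=n_1+n_2-p$ of a determinant with independent Gaussian entries. Even moments are polynomials in the variances and give an algebraic joint density. Odd moments lead to periods of a hyperelliptic curve, and they are transcendental unless the two population covariances are proportional. A single additional time step thus changes the class of functions needed to write down the density.

For even $\mu$ the joint density is a derivative of finite order of the density of an invariant ensemble. This gave us all correlation functions. It also extends the simplification found in Ref.~\cite{WWKK} for the doubled ensemble from the level density to every $k$-point function.

Our formulas are finite, but they become long when $p$ is large. The set $\mathcal M_m$ has at most $(m+1)^{(p-1)^2}$ elements, which is polynomial in the sample sizes only at fixed $p$. We do not obtain a finite formula for the orthogonal Itzykson-Zuber integral, which arises in the limit $\mu\to\infty$. For odd $\mu$ and $k<p$ we have not reduced the average~\eqref{mixture} of the $k$-point function to one-fold integrals.

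Several questions remain. It would be useful to carry out the derivatives in Eq.~\eqref{kpoint} for $k=2$ in a form suited to large matrices. One may also ask whether the sum~\eqref{even} can be rearranged into manifestly positive terms for every $m$, as happens for $m\leq2$ and for $p=2$. Finally, the real canonical correlation coefficients of two dependent sets of time series have a joint density with a closely related zonal series~\cite[chapter 11]{muirhead}, and we expect a similar dependence on parity there.

\appendix

\section{The Singularity at $b_1=-\Lambda_1$}\label{app:log}

Let $\mu=2m-1\geq1$, $p\geq2$ and $\Lambda_1<\Lambda_2$, and fix positive $b_2,\dots,b_p$. We show that $I_\mu$ is not algebraic in $\varepsilon=b_1+\Lambda_1$.

We expand the determinant in Eq.~\eqref{Gdef} along its first row. The cofactors $D_1,\dots,D_p$ depend neither on that row nor on $\varepsilon$. Given the cofactors, the determinant is a centered Gaussian variable with variance $\sum_jD_j^2/(b_1+\Lambda_j)$. Hence $\varepsilon^{\mu/2}G_\mu$ is a positive constant times
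\begin{equation}
h(\varepsilon)=\big\langle Y^{m-1/2}\big\rangle,\qquad Y(\varepsilon)=D_1^2+\sum_{j=2}^p\frac{\varepsilon}{\varepsilon+\Lambda_j-\Lambda_1}\,D_j^2.
\end{equation}
By Eq.~\eqref{gauss} it suffices to show that $h$, which is analytic for $\varepsilon>0$, is not algebraic.

Put $\rho=\sum_{j\geq2}D_j^2$ and let $0<\varepsilon\leq1$. The ratios $Y/(D_1^2+\varepsilon\rho)$ and $Y'/\rho$ lie between positive constants, and each higher derivative of $Y$ is bounded by a constant times $\rho$. These constants depend neither on $\varepsilon$ nor on the $D_j$. In particular we may differentiate under the average for $\varepsilon>0$. The chain rule gives
\begin{equation}
\frac{d^m}{d\varepsilon^m}Y^{m-1/2}=(1/2)_m\,\frac{(Y')^m}{\sqrt Y}+O\big((D_1^2+\rho)^{m-1/2}\big),
\end{equation}
because all other terms contain a positive power of $Y$. Up to a bounded term, $h^{(m)}(\varepsilon)$ therefore lies between two positive multiples of
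\begin{equation}
L(\varepsilon)=\bigg\langle\frac{\rho^m}{\sqrt{D_1^2+\varepsilon\rho}}\bigg\rangle.
\end{equation}

By monotone convergence, $L(\varepsilon)\to\langle\rho^m/|D_1|\rangle$ as $\varepsilon\to0$. This limit is infinite. To see this, consider the point where the last $p-1$ rows form the matrix $(\one_{p-1},0)$. There $\rho=1$, while $D_1$ vanishes and its gradient does not. Thus $1/|D_1|$ is not integrable near this point.

On the other hand, for $0<\delta<1/2$ we have $D_1^2+\varepsilon\rho\geq(D_1^2)^{1-2\delta}(\varepsilon\rho)^{2\delta}$, and so
\begin{equation}
L(\varepsilon)\leq\varepsilon^{-\delta}\,\big\langle\rho^{m-\delta}\,|D_1|^{-1+2\delta}\big\rangle.
\end{equation}
The last average is finite by H\"older's inequality. Indeed, all positive moments of $\rho$ exist, and $\langle|D_1|^{-a}\rangle<\infty$ for $a<1$ by Eq.~\eqref{gauss} in dimension $p-1$.

Hence $h^{(m)}(\varepsilon)$ tends to infinity as $\varepsilon\to0$, but more slowly than any negative power of $\varepsilon$. If $h$ were algebraic, then $h^{(m)}$ would be algebraic, and its Puiseux expansion at $\varepsilon=0$ would exclude this behavior.

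\section{Monodromy of the Integrals in Section~\ref{sec:odd}}\label{app:mono}

Let $\mu\geq1$ be odd and $p\geq2$. Fix distinct positive $\Lambda_j$ and distinct positive $b_2,\dots,b_p$, and write $f(t)$ for $I_\mu$ as a function of $t=b_1$. We show that $f$ is algebraic if it is Liouvillian. We use three classical facts.
\begin{itemize}
\item[(i)] For a smooth projective family of curves over a smooth connected algebraic base, the Zariski closure of the monodromy group on the first homology has a semisimple identity component~\cite[Corollaire 4.2.9]{Deligne}.
\item[(ii)] The periods of such a family satisfy differential equations with regular singularities~\cite{DeligneReg}. The Galois group of a regular singular equation over $\mathbb C(t)$ is the Zariski closure of its monodromy group~\cite[chapter 5]{vdPS}.
\item[(iii)] If all solutions of a linear differential equation over $\mathbb C(t)$ are Liouvillian, the identity component of its Galois group is solvable. If the Galois group is finite, all solutions are algebraic~\cite[chapter 1]{vdPS}.
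\end{itemize}

The compact Riemann surfaces $X_t$ defined by $w^2=Q(y)$ form a smooth projective family over $\mathbb C\setminus\{b_2,\dots,b_p,-\Lambda_1,\dots,-\Lambda_p\}$. For $j<p$ let $\gamma_j$ be a cycle on $X_t$ that encircles the interval $V_j$. Up to a constant factor depending only on $j$, the entry $\Omega_{ij}$ in Eq.~\eqref{I1} is the integral over $\gamma_j$ of
\begin{equation}
\omega_i=\frac{\prod_{l=1}^p(y+b_l)}{(y+b_i)^2}\,\frac{dy}{w}.
\end{equation}

Simple eigenvalues are analytic functions of the matrix entries. By Eq.~\eqref{raise} and the chain rule, $f$ is therefore a linear combination of partial derivatives of $I_1$ in the $\Lambda_l$, with coefficients independent of $t$. Such derivatives multiply $\omega_i$ by constants and by negative powers of the $y-\Lambda_l$. The resulting differentials are regular at infinity. Their poles lie at branch points, where the residues vanish because the differentials are odd under $w\to-w$. Thus their periods depend only on the homology class of the cycle in $X_t$. Differentiating the determinant in Eq.~\eqref{I1} row by row, we obtain a finite sum
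\begin{equation}
f(t)=\sum_\alpha a_\alpha(t)\,\det\bigg[\oint_{\gamma_j}\eta_{\alpha,i}\bigg]_{1\leq i,j\leq p-1}
\end{equation}
with rational functions $a_\alpha$ and differentials $\eta_{\alpha,i}$ of the kind just described.

Replacing $\gamma_1\wedge\dots\wedge\gamma_{p-1}$ by an arbitrary element of $\bigwedge^{p-1}H_1(X_t,\mathbb C)$ defines a linear map to germs of functions of $t$. This map turns the monodromy of cycles into analytic continuation. Hence the span $U$ of all analytic continuations of $f$ is a subquotient of the monodromy representation on $\bigwedge^{p-1}H_1(X_t,\mathbb C)$. By (ii), $U$ is the solution space of a regular singular equation over $\mathbb C(t)$. Its Galois group $\mathcal G$ is a quotient of the Zariski closure in (i), so the identity component $\mathcal G^0$ is semisimple.

Now suppose that $f$ is Liouvillian. The functions used to build it have at most countably many singular points, so they can be continued along any loop after a small deformation. Therefore all analytic continuations of $f$, and with them all elements of $U$, are Liouvillian. By (iii) the group $\mathcal G^0$ is solvable. A connected group that is both solvable and semisimple is trivial. Thus $\mathcal G$ is finite and $f$ is algebraic.

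\begin{thebibliography}{99}

\bibitem{anderson} T.~W. Anderson, \emph{An Introduction to Multivariate Statistical Analysis}, 3rd ed., Wiley (2003).

\bibitem{muirhead} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley (1982).

\bibitem{WWKK} T. Wirtz, D. Waltner, M. Kieburg and S. Kumar, The correlated Jacobi and the correlated Cauchy-Lorentz ensembles, J. Stat. Phys. \textbf{162}, 495 (2016), arXiv:1505.00675.

\bibitem{GroRic} K.~I. Gross and D.~St.~P. Richards, Total positivity, spherical series, and hypergeometric functions of matrix argument, J. Approx. Theory \textbf{59}, 224 (1989).

\bibitem{Kumar} S. Kumar, Gap probabilities and densities of extreme eigenvalues of random matrices: exact results, arXiv:1507.08830.

\bibitem{Recher} C. Recher, M. Kieburg, T. Guhr and M.~R. Zirnbauer, Supersymmetry approach to Wishart correlation matrices: exact results, J. Stat. Phys. \textbf{148}, 981 (2012).

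\bibitem{WKG} T. Wirtz, M. Kieburg and T. Guhr, Asymptotic coincidence of the statistics for degenerate and non-degenerate correlated real Wishart ensembles, J. Phys. A \textbf{50}, 235203 (2017).

\bibitem{James} A.~T. James, Distributions of matrix variates and latent roots derived from normal samples, Ann. Math. Statist. \textbf{35}, 475 (1964).

\bibitem{Khatri} C.~G. Khatri, Some distribution problems connected with the characteristic roots of $S_1S_2^{-1}$, Ann. Math. Statist. \textbf{38}, 944 (1967).

\bibitem{KoevEdelman} P. Koev and A. Edelman, The efficient evaluation of the hypergeometric function of a matrix argument, Math. Comp. \textbf{75}, 833 (2006).

\bibitem{Muirhead75} R.~J. Muirhead, Expressions for some hypergeometric functions of matrix argument with applications, J. Multivariate Anal. \textbf{5}, 283 (1975).

\bibitem{DhaJoh} P. Dharmawansa and I.~M. Johnstone, Joint density of eigenvalues in spiked multivariate models, Stat \textbf{3}, 240 (2014).

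\bibitem{Mo} M.~Y. Mo, Rank 1 real Wishart spiked model, Comm. Pure Appl. Math. \textbf{65}, 1528 (2012).

\bibitem{ForSpiked} P.~J. Forrester, Probability densities and distributions for spiked and general variance Wishart $\beta$-ensembles, arXiv:1101.2261.

\bibitem{HTT} H. Hashiguchi, N. Takayama and A. Takemura, Distribution of ratio of two Wishart matrices and evaluation of cumulative probability by holonomic gradient method, arXiv:1610.09187.

\bibitem{Stanley} R.~P. Stanley, Some combinatorial properties of Jack symmetric functions, Adv. Math. \textbf{77}, 76 (1989).

\bibitem{Macdonald} I.~G. Macdonald, Hypergeometric functions I, arXiv:1309.4568.

\bibitem{Warnaar} S.~O. Warnaar, Bisymmetric functions, Macdonald polynomials and $\mathfrak{sl}_3$ basic hypergeometric series, Compos. Math. \textbf{144}, 271 (2008).

\bibitem{Rains} E.~M. Rains, Multivariate quadratic transformations and the interpolation kernel, SIGMA \textbf{14}, 019 (2018).

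\bibitem{BorPec} A. Borodin and S. P\'ech\'e, Airy kernel with two sets of parameters in directed percolation and random matrix theory, J. Stat. Phys. \textbf{132}, 275 (2008).

\bibitem{Garding} L. G{\aa}rding, Extension of a formula by Cayley to symmetric determinants, Proc. Edinburgh Math. Soc. \textbf{8}, 73 (1948).

\bibitem{GWAnderson} G.~W. Anderson, A short proof of Selberg's generalized beta formula, Forum Math. \textbf{3}, 415 (1991).

\bibitem{ForRai} P.~J. Forrester and E.~M. Rains, Interpretations of some parameter dependent generalizations of classical matrix ensembles, Probab. Theory Relat. Fields \textbf{131}, 1 (2005).

\bibitem{Borchardt} C.~W. Borchardt, Bestimmung der symmetrischen Verbindungen vermittelst ihrer erzeugenden Function, J. Reine Angew. Math. \textbf{53}, 193 (1857).

\bibitem{deBruijn} N.~G. de Bruijn, On some multiple integrals involving determinants, J. Indian Math. Soc. \textbf{19}, 133 (1955).

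\bibitem{Deligne} P. Deligne, Th\'eorie de Hodge II, Publ. Math. IH\'ES \textbf{40}, 5 (1971).

\bibitem{DeligneReg} P. Deligne, \emph{\'Equations diff\'erentielles \`a points singuliers r\'eguliers}, Lecture Notes in Mathematics 163, Springer (1970).

\bibitem{vdPS} M. van der Put and M.~F. Singer, \emph{Galois Theory of Linear Differential Equations}, Springer (2003).

\end{thebibliography}

\end{document}
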